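# On the conservatism of semidefinite approximations to least squares problems with data uncertainty and implementation errors: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pınar and Arıkan approximated a robust least squares problem, with Frobenius norm uncertainty in the data and Euclidean norm errors in the solution, by a semidefinite program. We give a short, self-contained proof of their conservatism bound, based on the inequality $(\operatorname{tr}T)^2\le\operatorname{rank}(T)\|T\|_{\mathrm F}^2$. The bound is proved for all parameter values, in the sense established by their argument: their constant is an enlarged uncertainty radius, and the comparison is with a semi-infinite linear matrix inequality. Counterexamples show that neither qualification can be dropped in general. For the original min–max problem, with $m$ equations, fewer than $m$ unknowns and implementation radius $\epsilon$, we prove that the level of conservatism is at most $\sqrt{m(1+2\epsilon)}$. For interval uncertainty centered at zero, we show that their approximation is exact.

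*AMS classification:* 15A06; 65F35; 90C22

*Keywords:* Least squares; Robustness; Implementation errors; Semidefinite programming; Trace inequality

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ with $m>n\ge1$, let $b\in\mathbb R^m$, and let $\gamma,\epsilon>0$. This paper concerns the robust least squares problem

$$\min_x\ \max_{\|\Delta x\|\le\epsilon,\ \|(\Delta A,\Delta b)\|_{\mathrm F}\le\gamma}\ \|(A+\Delta A)(x+\Delta x)-(b+\Delta b)\|,\tag{1}$$

in which $(\Delta A,\Delta b)$ is an error in the data and $\Delta x$ is an error made in implementing the solution.

Errors in the data alone were treated by El Ghaoui and Lebret [4] and by Chandrasekaran et al. [3], and implementation errors alone by Lewis [6]. Pınar and Arıkan [8] combined the two. Their main result, [8, Theorem 2], bounds the conservatism of a semidefinite approximation to (1). Its proof rests on two outside results: Lewis's reformulation, which is a form of the S-lemma, and a theorem of Ben-Tal and Nemirovski [1, Theorem 3.4] on linear matrix inequalities (LMIs) with ellipsoidal uncertainty.

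Our purpose is to prove the bound directly, without either result. The key observation is that the cross term in the quadratic form of the approximating LMI is the trace of a matrix, and that the two dimensions appearing in the bound are simply two bounds on its rank. This gives Theorem 1, whose proof is complete in Section 2.1.

The statement printed in [8] needs two corrections, and read literally it is false.

* Its constant contains a factor $\gamma$. It is therefore the enlarged *radius* of uncertainty, and the *ratio* of enlargement is that constant divided by $\gamma$.
* Its derivation replaces (1) by a semi-infinite LMI in which one multiplier serves all data perturbations. This replacement is safe, but it is not an equivalence. The bound refers to that LMI.

Theorem 1 proves everything that the derivation in [8] establishes, with the same constant and no added hypothesis. Theorem 2 supplies the missing comparison with (1) itself, with a ratio that is at least as good whenever $\epsilon\le(n+1)/(2m)$. Theorem 3 replaces the factor $\pi/2$ in [8, Theorem 4] by $1$ for the uncertainty set stated there, a box centered at zero.

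Section 2 contains the three theorems. Section 3 gives the counterexamples and evaluates the bound for the signal modeling application of [8].

As for notation, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ the $\ell_1$ norm and $\|\cdot\|_{\mathrm F}$ the Frobenius norm. We write $e_i$ for the $i$th coordinate vector of $\mathbb R^m$, and $X\succeq Y$ when $X-Y$ is symmetric positive semidefinite.

## 2. The robust counterpart and its approximations

Put $K=m(n+1)$ and $N=m+n+1$. Let $d_1,\dots,d_K$ be the entries of $D=(\Delta A,\Delta b)$. For fixed $(x,t,\mu)$, define symmetric $N\times N$ matrices $F_0,\dots,F_K$ by

$$F(D)=\begin{bmatrix}tI_m&(A+\Delta A)x-(b+\Delta b)&\epsilon(A+\Delta A)\\ *&t-\mu&0\\ *&0&\mu I_n\end{bmatrix}=F_0+\sum_{k=1}^Kd_kF_k,$$

where the starred blocks are given by symmetry. The approximation [RLS] of [8] minimizes $t$ over $(x,t,\mu)$ subject to

$$\begin{bmatrix}F_0&\gamma F_1&\cdots&\gamma F_K\\ \gamma F_1&F_0&&\\ \vdots&&\ddots&\\ \gamma F_K&&&F_0\end{bmatrix}\succeq0.\tag{2}$$

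We compare (2) with two conditions that depend on a radius $R>0$:

* $\mathrm L(R)$: $\ F(D)\succeq0$ whenever $\|D\|_{\mathrm F}\le R$.
* $\mathrm P(R)$: $\ \|(A+\Delta A)(x+\Delta x)-(b+\Delta b)\|\le t$ whenever $\|D\|_{\mathrm F}\le R$ and $\|\Delta x\|\le\epsilon$.

Thus $\mathrm P(\gamma)$ is the epigraph constraint of (1), and $\mathrm L(\gamma)$ is the semi-infinite LMI [8, (9)]. The following notion comes from [1,8].

**Definition 1.** The *level of conservatism of* [RLS] *relative to* $\mathrm L$ is the infimum of the $\rho\ge1$ for which $\mathrm L(\rho\gamma)$ implies (2). The *level relative to* $\mathrm P$ is the infimum of the $\rho\ge1$ for which every $(x,t)$ satisfying $\mathrm P(\rho\gamma)$ satisfies (2) with some $\mu$.

We work throughout with quadratic forms. With $q(\xi)=\xi^{\mathrm T}F_0\xi$, condition (2) says that

$$q(\xi)+\sum_{k=1}^Kq(\eta_k)+2\gamma\sum_{k=1}^K\xi^{\mathrm T}F_k\eta_k\ge0\qquad\text{for all }\xi,\eta_1,\dots,\eta_K\in\mathbb R^N.\tag{3}$$

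For $\xi=(y,s,u)\in\mathbb R^m\times\mathbb R\times\mathbb R^n$, set

$$w=(sx+\epsilon u,\,-s)\in\mathbb R^{n+1},\qquad r=A(sx+\epsilon u)-sb.$$

Then

$$\xi^{\mathrm T}F(D)\xi=t\|y\|^2+2y^{\mathrm T}(r+Dw)+(t-\mu)s^2+\mu\|u\|^2.\tag{4}$$

When $s=1$, the vector $r+Dw$ is the residual in (1) for $\Delta x=\epsilon u$.

### 2.1. Frobenius norm uncertainty: the bound of Pınar and Arıkan

**Theorem 1.** *Let $\alpha=\gamma\min\big(\sqrt{m(n+1)},\sqrt{m+n+1}\big)$. For every $(x,t,\mu)$,*

$$\mathrm L(\alpha)\ \Longrightarrow\ (2)\ \Longrightarrow\ \mathrm L(\gamma)\ \Longrightarrow\ \mathrm P(\gamma).$$

*Hence* [RLS] *is a safe approximation of* (1), *and its level of conservatism relative to $\mathrm L$ is at most $\alpha/\gamma$. In particular, that level is at most $\alpha$ when $\gamma\ge1$.*

**Proof.** Assume $\mathrm L(\alpha)$, so that $q\ge0$. For $\|D\|_{\mathrm F}\le\alpha$, evaluate the form of $F(D)$ at $\xi-\eta$ and that of $F(-D)$ at $\xi+\eta$. Adding the two gives

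$$2\sum_kd_k\,\xi^{\mathrm T}F_k\eta\le q(\xi)+q(\eta).$$

Maximize the left side over $D$. Then replace $(\xi,\eta)$ by $(\tau\xi,\eta/\tau)$ and take the infimum over $\tau>0$. After squaring, we obtain

$$\alpha^2\sum_k(\xi^{\mathrm T}F_k\eta)^2\le q(\xi)\,q(\eta).\tag{5}$$

Given $\xi,\eta_1,\dots,\eta_K$, let $T$ be the $K\times K$ matrix with entries $T_{kl}=\xi^{\mathrm T}F_k\eta_l$. It is the product of a $K\times N$ and an $N\times K$ matrix, so $\operatorname{rank}T\le\min(K,N)=\alpha^2/\gamma^2$. If $\Pi$ is the orthogonal projector onto its range, the Cauchy–Schwarz inequality gives

$$(\operatorname{tr}T)^2=(\operatorname{tr}\Pi T)^2\le\|\Pi\|_{\mathrm F}^2\|T\|_{\mathrm F}^2=\operatorname{rank}(T)\,\|T\|_{\mathrm F}^2.$$

Applying (5) to each column of $T$, we conclude that

$$2\gamma|\operatorname{tr}T|\le2\alpha\|T\|_{\mathrm F}\le2\Big(q(\xi)\sum_lq(\eta_l)\Big)^{1/2}\le q(\xi)+\sum_lq(\eta_l).$$

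The last sum in (3) is $\operatorname{tr}T$, so (2) holds.

Next assume (2), so that again $q\ge0$. For $\|D\|_{\mathrm F}\le\gamma$, take $\eta_k=d_k\xi/\gamma$ in (3). Since $\sum_kq(\eta_k)\le q(\xi)$, this gives $2\xi^{\mathrm T}F(D)\xi\ge0$, which is $\mathrm L(\gamma)$.

Finally, suppose $F(D)\succeq0$. Then $\mu\ge0$, and (4) with $s=1$, $\|u\|\le1$ and $\|y\|=1$ gives $0\le2t+2y^{\mathrm T}(r+Dw)$. Minimizing over $y$ yields $\|r+Dw\|\le t$. Thus $\mathrm L(R)$ implies $\mathrm P(R)$ for every $R$. □

The first two implications use nothing about $F_0,\dots,F_K$ except symmetry. They therefore also reprove the underlying ellipsoidal estimate of Ben-Tal and Nemirovski [1], to whom the LMI (2) and the constant $\sqrt{\min(K,N)}$ are due.

The usual route to that estimate first reduces to nonsingular $F_0$ and passes to $C_k=F_0^{-1/2}F_kF_0^{-1/2}$. A Schur complement then turns (2) into $\gamma^2\sum_kC_k^2\preceq I$, a condition also studied in matrix convexity [5, Section 14]. The sum is then bounded twice, once in terms of $K$ and once in terms of $N$. Inequality (5) is the unnormalized form of the estimate behind the second bound. Combining it with the classical trace–rank inequality (see, e.g., [10]) removes the reduction, the matrix square root, the Schur complement and the division into two cases.

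### 2.2. Frobenius norm uncertainty: comparison with the min–max problem

By Lewis's result [6], $\mathrm P(R)$ provides a multiplier $\mu$ for each $D$ separately, whereas $\mathrm L(R)$ requires one $\mu$ for all $D$. A bound relative to $\mathrm P$ therefore needs an argument of its own.

The ingredients below are known. They are the worst-case residual formula of [3,4], the optimality argument for trust region problems [9], and a splitting into two squares in the spirit of Petersen's lemma [7]. We prove what we use of each.

**Theorem 2.** *If $(x,t)$ satisfies $\mathrm P\big(\gamma\sqrt{m(1+2\epsilon)}\big)$, then* (2) *holds for some $\mu$. Hence the level of conservatism of* [RLS] *relative to $\mathrm P$ is at most $\sqrt{m(1+2\epsilon)}$. This is at most $\alpha/\gamma$ when $\epsilon\le(n+1)/(2m)$.*

**Proof.** Put $\kappa=1+2\epsilon$ and $R=\gamma\sqrt{m\kappa}$. Consider first $s=1$ and $\|u\|=1$. A rank-one matrix $D$ of norm $R$ can be chosen with $\|r+Dw\|=\|r\|+R\|w\|$, so

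$$\|r\|+R\|w\|\le t.$$

On the sphere $\|u\|=1$, the quantity $\|w\|$ is at least $1$ and varies by at most $2\epsilon$. Its maximum $\Omega$ is therefore at most $\kappa$ times its minimum. Set $a=R\Omega/\kappa$ and $c=m\gamma^2/a$. Then $0<a<t$, and on the sphere we have $a\le R\|w\|\le\kappa a$ and $\|r\|\le t-a$. Since $c=R^2/(\kappa a)$, the quadratic form

$$f(s,u)=\frac{\|r\|^2}{t-a}+c\|w\|^2$$

satisfies $f(1,u)\le\|r\|+R\|w\|\le t$ for $\|u\|=1$.

Let $u_0$ maximize $f(1,\cdot)$ on the sphere, and write the gradient there as $2\mu u_0$. The quadratic function

$$g(u)=f(1,u_0)+\mu(\|u\|^2-1)-f(1,u)$$

vanishes at $u_0$ together with its gradient, so $g(u_0+h)=Q(h)$ for a quadratic form $Q$. If $h^{\mathrm T}u_0\ne0$, the line $u_0+\mathbb Rh$ meets the sphere at a second point, where $g\ge0$. Thus $Q(h)\ge0$ for these $h$, and by continuity for all $h$. So $g\ge0$ everywhere. Using $f(1,u_0)\le t$, homogeneity, and continuity at $s=0$, we get

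$$f(s,u)\le(t-\mu)s^2+\mu\|u\|^2\qquad\text{for all }(s,u).$$

Insert this in (4) with $D=0$ and complete the square:

$$q(\xi)\ge t\|y\|^2+2y^{\mathrm T}r+\frac{\|r\|^2}{t-a}+c\|w\|^2\ge a\|y\|^2+c\|w\|^2.\tag{6}$$

It remains to check (3). Let $k$ index the entry $(i,j)$ of $D$, and let $y',w'$ be associated with $\eta_k$ as $y,w$ are with $\xi$. Polarizing (4) gives $\xi^{\mathrm T}F_k\eta_k=y_iw_j'+y_i'w_j$. By (6),

$$q(\eta_k)+2\gamma\,\xi^{\mathrm T}F_k\eta_k\ge a(y_i')^2+c(w_j')^2+2\gamma(y_iw_j'+y_i'w_j)\ge-\gamma^2\Big(\frac{y_i^2}{c}+\frac{w_j^2}{a}\Big).$$

Summed over $i\le m$ and $j\le n+1$, the right side equals $-\frac{n+1}{m}a\|y\|^2-c\|w\|^2$. This is at least $-q(\xi)$, by (6) and $n+1\le m$. Hence (3) holds.

For the last assertion, $m>n$ implies $K\ge N$, so $(\alpha/\gamma)^2=m+n+1$. □

### 2.3. Interval uncertainty centered at zero

In [8, Theorem 4], every entry of the data ranges over an interval $[-\beta,\beta]$ with $\beta>0$. In our notation, $A=0$, $b=0$ and $|d_k|\le\beta$ for all $k$. The approximation [RLSint] minimizes $t$ over $x,t,\mu$ and symmetric matrices $X_k$, subject to

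$$X_k\succeq\pm\beta F_k\quad(k=1,\dots,K),\qquad\sum_kX_k\preceq F_0.\tag{7}$$

The factor $\pi/2$ in [8] comes from the matrix cube theorem [2]. For this box, majorants $X_k$ of the rank-two form used in [2] can be written down explicitly, and nothing is lost.

**Theorem 3.** *For $A=0$, $b=0$ and the box $|d_k|\le\beta$, the worst-case residual at $x$ is*

$$\varphi(x)=\beta\sqrt m\,\big(1+\|x\|_1+\epsilon\sqrt n\big).$$

*A pair $(x,t)$ extends to a solution of* (7) *if and only if $t\ge\varphi(x)$.*

**Proof.** The maximum of $\|Dw\|$ over the box is $\beta\sqrt m\|w\|_1$. The maximum of $\|w\|_1$ for $s=1$ and $\|u\|\le1$ is $1+\|x\|_1+\epsilon\sqrt n$. This gives the formula. If (7) holds, then $F(D)\succeq F_0-\sum_kX_k\succeq0$ on the box, and the last step in the proof of Theorem 1 gives $t\ge\varphi(x)$.

Conversely, let $t\ge\varphi(x)$. Put $p_j=|x_j|+\epsilon/\sqrt n$ for $j\le n$, $p_{n+1}=1$, and $\mu=\beta\epsilon\sqrt{mn}$. For the index $k$ of the entry $(i,j)$, define $X_k$ by

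$$\xi^{\mathrm T}X_k\xi=\beta\Big(\sqrt m\,p_jy_i^2+\frac{w_j^2}{\sqrt m\,p_j}\Big).$$

This is at least $2\beta|y_iw_j|=\beta|\xi^{\mathrm T}F_k\xi|$. By Cauchy–Schwarz, $w_j^2/p_j\le|x_j|s^2+\epsilon\sqrt n\,u_j^2$ for $j\le n$. Therefore

$$\sum_k\xi^{\mathrm T}X_k\xi\le\varphi(x)\|y\|^2+(\varphi(x)-\mu)s^2+\mu\|u\|^2\le q(\xi).\qquad\square$$

We make no claim of exactness for boxes with a nonzero center.

## 3. Counterexamples and an application

We return to Frobenius norm uncertainty and show that both corrections described in the introduction are necessary.

### 3.1. The factor $\gamma$

Take $A=0$, $b=0$, $x=0$ and $R>0$. Put $\sigma=\sqrt{1+\epsilon^2}$, $t=R\sigma$ and $\mu=R\epsilon^2/\sigma$. Then (4) equals

$$R\sigma\|y\|^2+2y^{\mathrm T}Dw+\frac R\sigma\|w\|^2,$$

which is nonnegative for $\|D\|_{\mathrm F}\le R$. So $\mathrm L(R)$ and $\mathrm P(R)$ hold.

Suppose that this pair $(x,t)$ satisfies (2) with any multiplier. In (3), choose $\xi=(0,1,u)$ with $\|u\|=1$, so that $\|w\|=\sigma$. For the entry $(i,j)$, choose $\eta_k=(-w_je_i/(\sigma\sqrt m),0,0)$. Then (3) reads $2t-2\gamma\sigma\sqrt m\ge0$, that is, $R\ge\gamma\sqrt m$.

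Both levels of conservatism are thus at least $\sqrt m$ for these data, whatever $\gamma$ is. They cannot be bounded by $\alpha$, which tends to zero with $\gamma$. The example also shows that the bound in Theorem 2 is optimal up to the factor $\sqrt{1+2\epsilon}$.

### 3.2. The common multiplier

Take $n=1$, $R>0$, and

$$A=Re_1,\qquad b=2R\epsilon e_1,\qquad x=\epsilon,\qquad t=R(1+2\epsilon).$$

The implemented value $v=x+\Delta x$ lies in $[0,2\epsilon]$. For $\|D\|_{\mathrm F}\le R$, the residual has norm at most $R(2\epsilon-v)+R\sqrt{1+v^2}\le t$. Thus $\mathrm P(R)$ holds.

Suppose that $\mathrm L(\gamma)$ holds for some $\mu$, and put $\delta=\gamma/R$. Evaluate (4), for both choices of sign, at

$$y=\sqrt{1+\delta^2}\,e_1,\qquad(s,u)=(1\pm\delta,\,-1\pm\delta),\qquad D=(\mp\gamma e_1,\,0).$$

In both cases $r+Dw=-2\epsilon R(1+\delta^2)e_1$. On averaging the two values, $\mu$ cancels and we are left with

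$$2t(1+\delta^2)-4\epsilon R(1+\delta^2)^{3/2}\ge0,\qquad\text{that is,}\qquad\frac R\gamma\ge\frac{2\epsilon}{\sqrt{1+4\epsilon}}.$$

Recall that (2) implies $\mathrm L(\gamma)$. For each $\rho$ with $1\le\rho<2\epsilon/\sqrt{1+4\epsilon}$, the data with $R=\rho\gamma$ therefore have level at least $\rho$ relative to $\mathrm P$. For instance, $m=2$, $\gamma=1$, $\epsilon=12$ and $R=3$ give a level of at least $3$, while $\alpha=\alpha/\gamma=2$. A bound relative to $\mathrm P$ that covers $n=1$ must grow at least like $\sqrt\epsilon$, which is the rate in Theorem 2.

### 3.3. Stochastic signal modeling

The ARMA experiments in [8, Section 3.1] use $\epsilon=2^{-8}$ and are described as having six equations and three unknowns. For these values, Theorem 1 gives the level $\sqrt{10}\approx3.16$ relative to the semi-infinite LMI. Theorem 2 gives a level below $2.46$ relative to the min–max problem itself.

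## 4. Conclusions

The conservatism bound of Pınar and Arıkan, understood as a radius for their semi-infinite LMI, follows from polarization and the trace–rank inequality. For the min–max problem that bound can fail when implementation errors are large. The level $\sqrt{m(1+2\epsilon)}$ is valid there for all $m>n$, and is asymptotically optimal as $\epsilon\to0$. For interval uncertainty centered at zero, the semidefinite approximation is exact.
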